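\documentclass{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathsf X}
\newcommand{\Ac}{\mathsf A}
\newcommand{\V}{\mathcal V}
\newcommand{\step}[2]{\par\medskip\noindent\emph{Step #1: #2}}

\title{Robust Uniqueness and Exponential Approximation of\\ Infinite-Horizon Mean-Field Equilibria by Finite-Horizon Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when finite-horizon mean-field equilibria (MFE) approximate infinite-horizon MFE at an exponential rate that survives perturbations of the cost. We consider discounted discrete-time mean-field games (MFGs) with finitely many states and actions, $C^1$ data, a smooth regularizer such as the entropy, and a positive transition kernel through which the actions can move the population in every direction. We prove that two properties are equivalent. The first is that the infinite-horizon MFE from every initial measure is unique under all $C^1$-small time-dependent perturbations of the cost. The second is that, uniformly over such perturbations, $T$-horizon and infinite-horizon MFE differ at time $t$ by at most $C\theta^{T-t}$, with $\theta<1$. No smallness, monotonicity, or potential structure is assumed. If uniqueness survives perturbations of size $r\le1$, one can take $\theta=1-\kappa r^2$, where $\kappa>0$ depends on the cost only through a bound on its norm. For time-independent costs outside a nowhere dense set, we show that uniqueness from every initial measure at every finite and infinite horizon already implies the same estimate. An example shows that exceptional costs exist. We give applications to stationary MFE and to learned models.
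\end{abstract}

\section{Introduction}

This work concerns the speed at which the equilibria of a discounted mean-field game (MFG) converge as the horizon grows. An infinite-horizon mean-field equilibrium (MFE) solves infinitely many coupled forward and backward equations, so in practice the game is truncated at a horizon $T$. For a single decision maker, discounting bounds the truncation error in the value by $O(\beta^T)$. In a game, an error near time $T$ changes the behavior of the population, which changes earlier costs, and discounting alone no longer controls the result.

Ayd{\i}n, Ba\c{s}ar and Saldi \cite{ABS} gave two answers to this problem. The first is qualitative: accumulation points of finite-horizon MFE are infinite-horizon MFE, so uniqueness of the latter implies convergence, with no rate. The second is quantitative: if the Lipschitz constants of a regularized game satisfy two inequalities, the convergence is exponential, and uniqueness follows. The distance between these answers leaves the following question.
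\begin{itemize}
\item[Q)] Which MFGs can be approximated exponentially fast by their finite-horizon truncations?
\end{itemize}

For smooth regularized finite games with positive and nondegenerate transitions (Assumption \ref{as}), we show that robust uniqueness is the exact condition. Suppose that the infinite-horizon MFE from every initial measure stays unique under small time-dependent changes of the cost. Then the state-measures and policies of the two games satisfy
\begin{equation}\label{eq:main}
|\mu^T_t-\mu_t|+|\pi^T_t-\pi_t|\le C\,\theta^{T-t},\qquad 0\le t<T,
\end{equation}
with $\theta<1$. Conversely, \eqref{eq:main} for the perturbed games implies robust uniqueness. The hypothesis only counts equilibria, and does not depend on how uniqueness was proved. The conclusion confines the truncation error to a terminal layer whose width is independent of $T$. The flow $(\mu_t)_t$ is not required to converge or to be stable.

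\subsection{Literature Review}

\subsubsection{Approximation under Contraction}
We use the discrete-time model of \cite{SBR}, regularized as in \cite{AKS,CK}. The closest work is \cite{ABS}. Its conditions for a convergence rate were weakened and extended to several populations in \cite{AB}, and a continuous-time version appears in \cite{YAB}. Stationary MFE are approximated through a terminal value problem in \cite{ABS2}. These are sufficient conditions on Lipschitz constants. They need less regularity than we do, and no nondegeneracy, but they restrict the strength of the interaction.

\subsubsection{Long-Time Behavior under Structural Conditions}
In continuous time, finite and infinite discounted horizons are compared in \cite{CTZ}. Exponential turnpike estimates are known for monotone games \cite{CaP} and mildly non-monotone games \cite{CiP}. Long-time limits of discounted potential games are studied in \cite{Ho}. Solutions with a nondegenerate linearization on a fixed horizon are studied in \cite{BC}. Our problem is to obtain estimates that are uniform in the horizon when no structural condition is available.

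\subsubsection{Converse Theorems in Dynamical Systems}
The principle that robustness forces hyperbolicity comes from smooth dynamics. Franks \cite{F74} proved it for stability under time-dependent perturbations, and Ma\~n\'e \cite{M78} for persistent $C^1$ invariant manifolds. Those theorems do not apply here: the equilibrium equations need not define a map, the invariant graph is at first only continuous, and only the cost may be perturbed. We borrow four ideas from that field. They are the realization of linear perturbations by bump functions \cite{F71}, the derivation of domination from robustness \cite{M82}, the passage from contraction along a recurrent orbit to a periodic sink \cite{Pl}, and invariant cones \cite{HPS}. The link between extra stable modes and multiple equilibria goes back to \cite{BK}. We prove the versions that we need.

\subsection{Contributions}
All results are under Assumption \ref{as}.
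\begin{enumerate}
\item In Section \ref{s:pre}, we describe the games and their linearizations.
\item In Section \ref{s:main}, we show that uniqueness under small time-dependent perturbations, the estimate \eqref{eq:main} under such perturbations, and a hyperbolicity condition are equivalent (Theorem \ref{t:1}). We also bound $\theta$ in terms of the size of the perturbations that uniqueness survives.
\item In Section \ref{s:gen}, we allow only time-independent perturbations. Outside a nowhere dense set of costs, uniqueness at all horizons implies \eqref{eq:main} (Theorem \ref{t:2}). We then give an exceptional game with rate $T^{-1/2}$, and applications to stationary MFE and learned models.
\end{enumerate}

\section{Preliminaries}\label{s:pre}

\subsection{Regularized MFGs}
Let $\X$ and $\Ac$ be finite state and action spaces, with $|\X|\ge2$, and let $\beta\in(0,1)$ be the discount factor. Put $\Delta=\mathcal P(\X)$ and $E=\{m\in\mathbb R^{\X}:\sum_xm(x)=0\}$, and let $\Pi$ be the orthogonal projection onto $E$. We use the Euclidean norm on $E$, the maximum norm on $\mathbb R^{\X\times\Ac}$, and the induced operator norms. A function on $\Delta$ is $C^1$ if it extends to a $C^1$ function on the affine hull of $\Delta$. Interiors are taken in this hull.

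A \emph{cost} is an element $c$ of $\mathcal C=C^1(\Delta;\mathbb R^{\X\times\Ac})$, with norm $\|c\|=\max(\sup|c|,\sup\|Dc\|)$. The transition kernel is $p(y|x,a,\mu)$, and $p_x=p_x(\mu)$ is the $\Ac\times\X$ matrix with these entries. An agent in state $x$ who uses the mixed action $u$ pays $\sum_au(a)c(x,a,\mu)+\Omega(u)$, where the regularizer $\Omega$ is continuous and strongly convex. Set
\[
\sigma(q)=\min_{u\in\mathcal P(\Ac)}\{\langle u,q\rangle+\Omega(u)\},\qquad q\in\mathbb R^{\Ac}.
\]
The function $\sigma$ is concave, and the minimizer is $\nabla\sigma(q)$.

\begin{assumption}\label{as}
\leavevmode
\begin{itemize}
\item[(a)] The kernel $p$ is $C^1$ in $\mu$, and $p\ge p_{\min}>0$.
\item[(b)] For each $\mu$, the vectors $p(\cdot|x,a,\mu)-p(\cdot|x,b,\mu)$, with $x\in\X$ and $a,b\in\Ac$, span $E$.
\item[(c)] The function $\sigma$ is $C^2$, and the kernel of $\nabla^2\sigma(q)$ consists of the constant vectors for every $q$.
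\end{itemize}
\end{assumption}

This assumption holds throughout, and $(\X,\Ac,p,\Omega,\beta)$ is fixed. Part (b) holds, for example, when agents choose whether to stay or to move along an edge of a connected graph and are subject to a small uniform noise. Part (c) holds for the entropy $\Omega(u)=\rho\sum_au(a)\log u(a)$ with any $\rho>0$.

\subsection{Finite-Horizon, Infinite-Horizon and Stationary MFE}
Given a state-measure $\mu$ and a continuation value $v\in E$, define $q_x=c(x,\cdot,\mu)+\beta p_xv$, the policy $\pi(\cdot|x)=\nabla\sigma(q_x)$, and
\[
g(\mu,v)=\sum_{x,a}\mu(x)\pi(a|x)\,p(\cdot|x,a,\mu),\qquad h(\mu,v)=\Pi\big(\sigma(q_x)\big)_{x\in\X}.
\]
The maps $g$ and $h$ are $C^1$, and $g$ takes values in $\Delta_0=\{\mu\in\Delta:\mu\ge p_{\min}\}$. Additive constants in the value function do not affect policies. The consistency and dynamic programming equations therefore reduce to
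\begin{equation}\label{eq:sys}
\mu_{t+1}=g(\mu_t,v_{t+1}),\qquad v_t=h(\mu_t,v_{t+1}).
\end{equation}
For a sequence of costs $(c_t)_{t\ge0}$, step $t$ uses $c_t$.

A \emph{solution on $[0,T]$} is a path $(\mu_t,v_t)_{t=0}^T$ in $\Delta\times E$ that satisfies \eqref{eq:sys} for $t<T$. A \emph{$T$-horizon MFE} is such a solution with $v_T=0$. An \emph{infinite-horizon MFE} is a bounded solution on $[0,\infty)$, and a \emph{stationary MFE} is a constant solution. In each case $\pi_t$ is the policy associated with $(\mu_t,v_{t+1})$. A path solves \eqref{eq:sys} \emph{with errors at most $e$} if the two sides of each equation differ by at most $e$.

Since $\sigma$ is monotone and commutes with the addition of constants, $h(\mu,\cdot)$ is a $\beta$-contraction for $\operatorname{osc}v=\max v-\min v$. Hence an MFE is determined by its flow $(\mu_t)_t$. Fix a reference cost $c$. For costs within uniform distance $1$ of $c$, the values of every MFE lie in the compact convex set
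\[
\V=\{v\in E:\operatorname{osc}v\le2(\|c\|+1)/(1-\beta)\}.
\]
Finite-horizon MFE exist from every $\mu_0$ by Brouwer's theorem. A diagonal limit of them is an infinite-horizon MFE, as in \cite{ABS}.

Let $\mathcal U_\infty\subset\mathcal C$ be the set of costs with a unique infinite-horizon MFE from every initial measure. For $c\in\mathcal U_\infty$ we call this MFE \emph{the equilibrium from $\mu_0$}, and write $U(\mu_0)=v_0$ and $\phi(\mu_0)=\mu_1$. The \emph{master field} $U$ and the map $\phi$ have compact graphs, so they are continuous. Tails of equilibria are equilibria, so $\mu_t=\phi^t(\mu_0)$ and $v_t=U(\mu_t)$.

\begin{lemma}\label{l:comp}
Let $c\in\mathcal U_\infty$. For all $N\ge0$ and $\delta>0$ there are $\ell\ge N$ and $\delta'>0$ with the following property. If a path in $\Delta\times\V$ solves \eqref{eq:sys} on $[0,\ell]$ with errors at most $\delta'$, and $|\mu_0-\mu|\le\delta'$, then it stays within $\delta$ of the equilibrium from $\mu$ up to time $N$.
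\end{lemma}
\begin{proof}
Otherwise, take counterexamples with $\ell\to\infty$ and $\delta'\to0$. Diagonal limits of these paths and of the corresponding equilibria are two different bounded solutions with the same initial measure.
\end{proof}

\subsection{The Linearized System}
Write $A=\partial_\mu g$, $B=-\partial_vg$, $F=\partial_\mu h$ and $P=\partial_vh$. These are linear maps on $E$. A subscript $t$ means evaluation at $(\mu_t,v_{t+1})$. The linearization of \eqref{eq:sys} is
\begin{equation}\label{eq:lin}
m_{t+1}=A_tm_t-B_tw_{t+1},\qquad w_t=F_tm_t+P_tw_{t+1}.
\end{equation}
We regard a $C^1$ map $\gamma:\Delta\to E$ as a cost that does not depend on the action, and call it a \emph{state cost}. Adding it to $c$ leaves $g$ unchanged and replaces $h$ by $h+\gamma$.

\begin{lemma}\label{l:pert}
There is $M\ge1$, depending on $c$ only through an upper bound on $\|c\|$, such that the following holds for every cost within distance $1$ of $c$.
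\begin{itemize}
\item[(a)] The maps $A,B,F,P$ have norm at most $M$ on $\Delta\times\V$. The map $B$ is symmetric positive semidefinite, and is invertible when $\mu$ is interior. On $\Delta_0\times\V$ we have $\|B^{-1}\|\le M$.
\item[(b)] Let $(\mu,v)\in\Delta_0\times\V$, and let $\hat A,\hat F$ be linear maps on $E$. There is $\gamma\in\mathcal C$, supported in any prescribed neighborhood of $\mu$, with $\gamma(\mu)=0$ and $\|\gamma\|\le M\max(\|\hat A\|,\|\hat F\|)$, whose addition to the cost changes $(A,F)$ at $(\mu,v)$ to $(A+\hat A,F+\hat F)$. It leaves $g,h,B,P$ at $(\mu,v)$ unchanged. If $\hat A=0$, then $\gamma$ is a state cost.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{a:pert}.
\end{proof}

We decouple \eqref{eq:lin} by the Riccati recursion
\begin{equation}\label{eq:ric}
K_t=F_t+P_tK_{t+1}\Phi_t,\qquad \Phi_t=(I+B_tK_{t+1})^{-1}A_t .
\end{equation}
When we say that $(K_t)_t$ solves \eqref{eq:ric}, we include the existence of the inverses. Put
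\[
R_t=(I+B_tK_{t+1})^{-1}B_t,\qquad \Psi_t=P_t(I+K_{t+1}B_t)^{-1}=P_t(I-K_{t+1}R_t).
\]
In the variable $z_t=w_t-K_tm_t$, the system \eqref{eq:lin} becomes
\begin{equation}\label{eq:dec}
m_{t+1}=\Phi_tm_t-R_tz_{t+1},\qquad z_t=\Psi_tz_{t+1}.
\end{equation}
Let $\Phi_{t,s}=\Phi_{t-1}\cdots\Phi_s$ and $\Psi_{s,t}=\Psi_s\cdots\Psi_{t-1}$. Each pair $(m_s,z_t)$ determines a unique solution on $[s,t]$, and
\begin{equation}\label{eq:sol}
m_t=\Phi_{t,s}m_s-G_{t,s}z_t,\qquad z_s=\Psi_{s,t}z_t
\end{equation}
for some matrix $G_{t,s}$. When $B_t$ is invertible, we also have
\begin{equation}\label{eq:twist}
(I+B_tK_{t+1})^{-1}=R_tB_t^{-1},\qquad K_t=F_t+P_tB_t^{-1}(A_t-\Phi_t).
\end{equation}

Call $c\in\mathcal U_\infty$ \emph{regular} if $U$ is $C^1$ and $I+B_tDU(\mu_{t+1})$ is invertible along every equilibrium. Then $\phi$ is $C^1$ by the implicit function theorem. Differentiating $\phi=g(\cdot,U\circ\phi)$ and $U=h(\cdot,U\circ\phi)$ shows that $K_t=DU(\mu_t)$ solves \eqref{eq:ric}, and that $\Phi_{n,0}=D\phi^n(\mu_0)$. Thus $\Phi_{n,0}$ is the sensitivity of $\mu_n$ to the initial measure. By \eqref{eq:sol}, $\Psi_{0,n}$ is the sensitivity of $v_0$ to an error in the value at time $n$. Define
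\[
\lambda_1=\lim_{n\to\infty}\sup_{\mu_0}\|\Psi_{0,n}\|^{1/n},\qquad
\lambda_2=\lim_{n\to\infty}\sup_{\mu_0}\big(\|\Psi_{0,n}\|\,\|\Phi_{n,0}\|\big)^{1/n}.
\]
By submultiplicativity, both limits exist and equal the infima over $n$.

\begin{definition}
A cost is \emph{hyperbolic} if it is regular, $\lambda_1<1$ and $\lambda_2<1$.
\end{definition}

This is the analogue, for the graph of $U$, of normal hyperbolicity \cite{HPS}.

\section{Robust Uniqueness and Exponential Approximation}\label{s:main}

The \emph{uniqueness radius} $r(c)$ is the largest $r\in[0,1]$ such that every sequence of costs with $\sup_t\|c_t-c\|<r$ has a unique infinite-horizon MFE from every initial measure. Our main theorem describes the costs for which this radius is positive.

\begin{theorem}\label{t:1}
Under Assumption \ref{as}, the following are equivalent for $c\in\mathcal C$.
\begin{itemize}
\item[(i)] $r(c)>0$.
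\item[(ii)] The cost $c$ is hyperbolic.
\item[(iii)] There are $\varepsilon,C>0$ and $\theta\in(0,1)$ such that, whenever $\sup_t\|c_t-c\|<\varepsilon$, the estimate \eqref{eq:main} holds for every $T$, every $T$-horizon MFE of $(c_t)_t$, and every infinite-horizon MFE of $(c_t)_t$ with the same initial measure.
\end{itemize}
In this case one can take $\theta=1-\kappa\,r(c)^2$, where $\kappa>0$ depends only on $(\X,\Ac,p,\Omega,\beta)$ and an upper bound on $\|c\|$.
\end{theorem}

Finite-horizon MFE are not assumed to be unique. Condition (i) is open, so the hyperbolic costs form an open set. The constants $C$ and $\varepsilon$ come from a compactness argument and are not explicit.

The proof has four parts.
\begin{enumerate}
\item In Subsection \ref{ss:lin}, we show that robust solvability of \eqref{eq:lin} forces the product $\|\Psi_{s,t}\|\,\|\Phi_{t,s}\|$ to decay exponentially.
\item In Subsection \ref{ss:diff}, we deduce from (i) that $c$ is regular and $\lambda_2<1$.
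\item In Subsection \ref{ss:per}, we show that if $\lambda_1$ is too large, then some periodic equilibrium can be perturbed into a continuum of equilibria.
\item In Subsection \ref{ss:err}, we derive the nonlinear error bound from (ii).
\end{enumerate}

\subsection{A Horizon-Independent Linear Estimate}\label{ss:lin}

A \emph{chain of length $n$} consists of matrices $(A_t,B_t,F_t,P_t)_{0\le t<n}$ and a terminal matrix $F_n$. For $0\le s<n$, define a linear map $L_s$ on $E^{n-s}$ as follows. Given $(m_{s+1},\dots,m_n)$, put $m_s=0$ and $w_n=F_nm_n$, compute the other $w_t$ from the second equation in \eqref{eq:lin}, and return $(A_tm_t-B_tw_{t+1})_{s\le t<n}$. Let
\[
d_s=\det(I-L_s).
\]
These determinants do not involve $A_0$ or $F_0$. A \emph{perturbation} of the chain changes only the matrices $A_t$ and $F_t$, including $F_n$. Its \emph{size} is the largest norm of the changes. The chain is \emph{$\varepsilon$-stable} if all $d_s\ge0$ after every perturbation of size less than $\varepsilon$. This property passes to limits of chains of the same length.

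Chains arise as follows. Let $W:\Delta\to E$ be continuous. Consider a solution on $[0,n]$ with $v_n=W(\mu_n)$, and suppose that $W$ is differentiable at $\mu_n$. Its chain consists of the coefficients in \eqref{eq:lin} and $F_n=DW(\mu_n)$.

\begin{lemma}\label{l:index}
\leavevmode
\begin{itemize}
\item[(a)] Fix $\mu_0$ and $W$. If one such solution has $d_0<0$, then there is another solution. If $W$ is $C^1$ and every solution has $d_0>0$, then there is exactly one solution.
\item[(b)] For an $\varepsilon$-stable chain, all $d_s>0$ after every perturbation of size less than $\varepsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Given $(\mu_1,\dots,\mu_n)$, compute the values backward from $v_n=W(\mu_n)$, and let $H(\mu_1,\dots,\mu_n)=(g(\mu_t,v_{t+1}))_{0\le t<n}$. Solutions correspond to fixed points of $H$. Since $H$ maps $\Delta^n$ continuously into its interior, its total fixed-point index is $1$. At a solution we have $DH=L_0$, so the local index is the sign of $d_0$ whenever $d_0\ne0$. Both claims follow.

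(b) Changing one entry of one $A_t$ or $F_t$ adds to $L_s$ a multiple of a matrix of rank at most one. Thus $d_s$ is affine in each of these entries separately, and is therefore a harmonic polynomial in them. It is not the zero polynomial: if all $F_t=0$, then $L_s$ is nilpotent and $d_s=1$. The claim follows from the strong minimum principle on the open convex set of perturbations of size less than $\varepsilon$.
\end{proof}

The next lemma is the source of the exponential rate.

\begin{lemma}\label{l:key}
Let $0<\varepsilon\le1$ and $n\ge2$. Consider an $\varepsilon$-stable chain with $\|A_t\|,\|B_t\|,\|F_t\|,\|P_t\|\le M$ for $0\le t<n$, and $\|B_t^{-1}\|\le M$ for $1\le t<n$. Then \eqref{eq:ric} has a solution with $K_n=F_n$, and for $0\le s\le t<n$,
\begin{equation}\label{eq:dom}
\|K_t\|+\|(I+B_tK_{t+1})^{-1}\|\le C,\qquad \|\Psi_{s,t}\|\,\|\Phi_{t,s}\|\le C(1+\eta)^{s-t}.
\end{equation}
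Here $\eta=\varepsilon^2/(4M_1)$, the constant $M_1$ depends only on $M$, and $C$ depends only on $M$ and $\varepsilon$.
\end{lemma}
\begin{proof}
\step{1}{Bounds on the Riccati matrices.}
After any perturbation of size less than $\varepsilon$, the recursion \eqref{eq:ric} is well defined. Indeed, suppose that $K_n,\dots,K_{s+1}$ are defined and $(I+B_sK_{s+1})m=0$. Then $(\Phi_{t,s+1}m)_{s<t\le n}$ is a fixed vector of $L_s$, so $m=0$ by Lemma \ref{l:index}(b).

Now apply a perturbation of size at most $\varepsilon/2$. Adding a further matrix $Y$ with $\|Y\|<\varepsilon/2$ to $F_{t+1}$ adds $Y$ to $K_{t+1}$. Hence
\[
I+B_t(K_{t+1}+Y)=(I+B_tK_{t+1})(I+R_tY)
\]
is invertible for all such $Y$. If $R_t\ne0$, a rank-one $Y$ of norm $1/\|R_t\|$ makes $I+R_tY$ singular. So $\|R_t\|\le2/\varepsilon$. By \eqref{eq:twist}, there is $M_1\ge M$, depending only on $M$, such that
\begin{equation}\label{eq:K}
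\|(I+B_tK_{t+1})^{-1}\|,\ \|K_t\|,\ \|K_t-F_t\|\le M_1/\varepsilon,\qquad1\le t<n.
\end{equation}
The identity $(I+B_0K_1)^{-1}=I-R_0K_1$ then bounds this inverse, $\Phi_0$, $\Psi_0$ and $K_0$ in terms of $M$ and $\varepsilon$.

\step{2}{The product is bounded.}
Apply any perturbation of size at most $\varepsilon/4$. We claim that, for $1\le s<t<n$,
\begin{equation}\label{eq:prod}
\|\Psi_{s,t}\|\,\|\Phi_{t,s}\|\le16M_1/\varepsilon^2 .
\end{equation}
We may assume $\Phi_{t,s}\ne0$. Choose unit vectors $a,b,m_s$ with $|\Psi_{s,t}a|=\|\Psi_{s,t}\|$ and $b^\top\Phi_{t,s}m_s=\|\Phi_{t,s}\|$. Add $\tau ab^\top$ to $F_t$, where $|\tau|\le\varepsilon/4$, and let $K^\tau$ be the new Riccati solution. Consider the solution of \eqref{eq:lin} on $[s,t]$ that starts from $m_s$ and has $w_k=K_k^\tau m_k$. The equations on this interval do not depend on $\tau$, and $z_t=\tau ab^\top m_t$. With $k_0=b^\top G_{t,s}a$, formula \eqref{eq:sol} gives
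\[
(1+\tau k_0)\,b^\top m_t=\|\Phi_{t,s}\|,\qquad (K^\tau_s-K_s)m_s=\tau\,(b^\top m_t)\,\Psi_{s,t}a .
\]
The first identity shows that $1+\tau k_0$ does not vanish on $[-\varepsilon/4,\varepsilon/4]$, so it lies in $(0,2)$ there. Take $\tau=\varepsilon/4$. The second identity and \eqref{eq:K} give $2M_1/\varepsilon\ge(\varepsilon/8)\|\Psi_{s,t}\|\|\Phi_{t,s}\|$, which is \eqref{eq:prod}.

\step{3}{The product decays.}
Return to the original chain. For $1\le t<n$, make the replacement
\begin{equation}\label{eq:gauge}
A_t\mapsto(1+\eta)A_t,\qquad F_t\mapsto F_t-\eta(K_t-F_t).
\end{equation}
By \eqref{eq:K}, its size is at most $\eta M_1/\varepsilon=\varepsilon/4$. By backward induction, it leaves every $K_t$ and $\Psi_t$ unchanged and multiplies $\Phi_t$ by $1+\eta$ for $t\ge1$. Applying \eqref{eq:prod} to the new chain proves \eqref{eq:dom} for $s\ge1$. The bounds on $\Phi_0$ and $\Psi_0$ cover $s=0$.
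\end{proof}

A solution $(K_t)_{t\ge0}$ of \eqref{eq:ric} along an infinite-horizon MFE is called \emph{dominated} if it satisfies \eqref{eq:dom} for all $0\le s\le t$ and some $C,\eta>0$.

\begin{lemma}\label{l:uni}
Each infinite-horizon MFE carries at most one dominated sequence. If $c\in\mathcal U_\infty$ and every equilibrium carries one, with common constants, then there is a continuous function $K$ on $\Delta$ such that $K_t=K(\mu_t)$ along every equilibrium.
\end{lemma}
\begin{proof}
Let $(K_t)_t$ and $(K'_t)_t$ be dominated. Apply \eqref{eq:sol} to the solutions with $w_t=K_t'm_t$, and then exchange the roles of the two sequences. This gives
\[
K'_0-K_0=\Psi_{0,n}(K'_n-K_n)\Phi'_{n,0}=\Psi'_{0,n}(K'_n-K_n)\Phi_{n,0}.
\]
Therefore
\[
\|K_0'-K_0\|^2\le\|K_n'-K_n\|^2\,\big(\|\Psi_{0,n}\|\|\Phi_{n,0}\|\big)\big(\|\Psi'_{0,n}\|\|\Phi'_{n,0}\|\big)\to0 .
\]
The same argument applies to every tail. Under the second hypothesis, the map $\mu_0\mapsto K_0$ is bounded, and its graph is closed because \eqref{eq:ric} and \eqref{eq:dom} pass to limits.
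\end{proof}

\subsection{Differentiability of the Master Field}\label{ss:diff}

Lemma \ref{l:key} needs a terminal derivative, while $U$ is so far only continuous. We first prove that $U$ is Lipschitz, and then steer equilibria through its points of differentiability.

\begin{proposition}\label{p:diff}
Suppose that $r=r(c)>0$. Let $\varepsilon=r/(2M)$, and let $\eta$ be as in Lemma \ref{l:key}. Then $c$ is regular and $\lambda_2\le1/(1+\eta)$.
\end{proposition}
\begin{proof}
Let $(\mu_t,v_t)_t$ denote the equilibrium from $\mu_0$.

\step{1}{A separation inequality.}
For $n\ge1$, every solution $(\mu'_t,v'_t)_t$ on $[0,n]$ with $\mu_0'=\mu_0$ satisfies
\begin{equation}\label{eq:sep}
|\mu'_n-\mu_n|\le\frac2r\,|v'_n-U(\mu'_n)| .
\end{equation}
Otherwise, the state cost
\[
\gamma(\nu)=\frac{\langle\nu-\mu_n,\mu'_n-\mu_n\rangle}{|\mu'_n-\mu_n|^2}\,\big(v'_n-U(\mu'_n)\big)
\]
has norm less than $r$. Add it at time $n$ only. The original equilibrium remains an MFE. So does the primed path, continued after time $n$ by the equilibrium from $\mu'_n$. This contradicts the definition of $r$.

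\step{2}{Lipschitz continuity.}
Let $\bar\mu$ be interior. Since $B$ is invertible, the equation $\nu=g(\mu,v)$ has a local $C^1$ solution $v=\omega(\mu,\nu)$ near $(\bar\mu,\phi(\bar\mu))$ with $\omega(\bar\mu,\phi(\bar\mu))=U(\phi(\bar\mu))$. By continuity, $U(\phi(\mu))=\omega(\mu,\phi(\mu))$ for $\mu$ near $\bar\mu$. For $\mu,\mu'$ near $\bar\mu$, apply \eqref{eq:sep} to the one-step solution from $\mu$ that ends at $(\phi(\mu'),\omega(\mu,\phi(\mu')))$. We get
\[
|\phi(\mu')-\phi(\mu)|\le\frac2r\,\big|\omega(\mu,\phi(\mu'))-\omega(\mu',\phi(\mu'))\big|=O(|\mu-\mu'|).
\]
Hence $\phi$, $U\circ\phi$ and $U=h(\cdot,U\circ\phi)$ are locally Lipschitz in the interior of $\Delta$. Let $L$ be a Lipschitz constant for $U$ on a neighborhood of $\Delta_0$.

\step{3}{Dominated sequences exist.}
Fix $\mu_0\in\Delta$ and $n\ge2$. By Rademacher's theorem, there are points $\nu_j\to\mu_n$ at which $U$ is differentiable. We may assume that $DU(\nu_j)$ converges. With $\omega$ defined near $(\mu_{n-1},\mu_n)$, let $v^j=\omega(\mu_{n-1},\nu_j)$. Add the constant state cost $v_{n-1}-h(\mu_{n-1},v^j)$ at time $n-1$, and the constant state cost $\xi_j=v^j-U(\nu_j)$ at time $n$. Both tend to zero. For the modified costs,
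\[
(\mu_0,v_0),\dots,(\mu_{n-1},v_{n-1}),(\nu_j,v^j)
\]
is a solution on $[0,n]$ with terminal function $W=U+\xi_j$.

Its chain is $\varepsilon$-stable for large $j$. To see this, realize a perturbation of size less than $\varepsilon$ by Lemma \ref{l:pert}(b), separately at each of the times $1,\dots,n$. At time $n$ we use a state cost $\gamma$, which replaces $W$ by $W+\gamma$. The resulting sequence of costs is at distance less than $r$ from $c$. Every solution on $[s,n]$ with terminal function $W+\gamma$ extends to an infinite-horizon MFE of the sequence that starts at time $s$. There is thus only one such solution from $\mu_s$, and Lemma \ref{l:index}(a) gives $d_s\ge0$.

Letting $j\to\infty$, we obtain an $\varepsilon$-stable chain whose coefficients for $t<n$ are those of the equilibrium from $\mu_0$. Apply Lemma \ref{l:key} and take a diagonal limit as $n\to\infty$. Every equilibrium therefore carries a dominated sequence, with common constants $C,\eta$. Let $K$ be the continuous function from Lemma \ref{l:uni}.

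\step{4}{Identification of the derivative.}
Fix $\mu_0\in\Delta$ and $n\ge1$. By \eqref{eq:sol} and the implicit function theorem, the solutions $(\mu'_t,v'_t)_t$ on $[0,n]$ near the equilibrium are a $C^1$ function of
\[
m=\mu'_0-\mu_0\qquad\text{and}\qquad\zeta=v'_n-v_n-K_n(\mu'_n-\mu_n).
\]
If $\mu_0$ is on the boundary, we use $C^1$ extensions of $g$ and $h$ here. Take for the primed path the equilibrium from $\mu_0+m\in\Delta$, and let $m\to0$. Then $\zeta\to0$ by continuity. Let $(\mu''_t,v''_t)_t$ be the solution with parameters $(0,\zeta)$. We have
\[
\mu'_n-\mu''_n=\Phi_{n,0}m+o(|m|),\qquad v'_n-v''_n=K_n(\mu'_n-\mu''_n).
\]
Since $v'_n=U(\mu'_n)$, it follows that $|v''_n-U(\mu''_n)|\le(C+L)|\mu'_n-\mu''_n|$. The doubly primed path starts at $\mu_0$, so \eqref{eq:sep} gives $|\mu''_n-\mu_n|\le\frac2r(C+L)|\mu'_n-\mu''_n|$. Consequently
\[
|\zeta|\le(C+L)|\mu'_n-\mu_n|\le C'\|\Phi_{n,0}\|\,|m|+o(|m|),
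\]
with $C'$ independent of $n$. By \eqref{eq:sol}, $v'_0-v_0=K_0m+\Psi_{0,n}\zeta+o(|m|+|\zeta|)$. Thus
\[
\limsup_{m\to0}\frac{|U(\mu_0+m)-U(\mu_0)-K_0m|}{|m|}\le C'\|\Psi_{0,n}\|\|\Phi_{n,0}\|\le C'C(1+\eta)^{-n}.
\]
As $n$ is arbitrary, $DU=K$. Regularity and the bound on $\lambda_2$ now follow from \eqref{eq:dom}.
\end{proof}

\subsection{Periodic Equilibria and Loss of Uniqueness}\label{ss:per}

Suppose that $\lambda_2<1$. An equilibrium that fails to forget its terminal condition must then forget its initial condition. We use this to locate such a failure on a periodic orbit, where a time-independent perturbation can act on it.

Let $\mathcal M_\infty$ be the interior of $\mathcal C\setminus\mathcal U_\infty$.

\begin{proposition}\label{p:per}
Let $c$ be regular, and let $\lambda>1$ satisfy $\lambda\lambda_2<1\le\lambda\lambda_1$. Then
\[
\operatorname{dist}(c,\mathcal M_\infty)\le M_2(\lambda-1),
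\]
where $M_2$ depends only on $M$.
\end{proposition}
\begin{proof}
Choose $N$ with $\lambda^N\|\Psi_{0,N}\|\|\Phi_{N,0}\|\le1/4$ for all initial measures. Put $f=\phi^N$, and let $a_j(\mu)=\lambda^{jN}\|\Psi_{0,jN}\|$, evaluated along the equilibrium from $\mu$. These functions are continuous and satisfy $a_{i+j}(\mu)\le a_i(\mu)a_j(f^i\mu)$. Consider the closed set
\[
Z=\{\mu\in\Delta:a_j(\mu)\ge1\text{ for all }j\ge1\}.
\]

\step{1}{The set $Z$ contains a recurrent point.}
Let $\Lambda$ be compact, with $f(\Lambda)\subset\Lambda$ and $\Lambda\cap Z=\emptyset$. By compactness, $\max_\Lambda\min_{1\le j\le j_0}a_j<1$ for some $j_0$. Concatenating orbit segments shows that $a_j\to0$ uniformly on $\Lambda$. Since $\sup_\Delta a_j\ge(\lambda\lambda_1)^{jN}\ge1$, the set $Z$ is nonempty.

For $\mu\in Z$, the set $\Lambda(\mu)$ of accumulation points of $(f^i\mu)_i$ also meets $Z$. Otherwise, some $a_j$ would be less than $1/2$ on a neighborhood of $\Lambda(\mu)$. This neighborhood contains a tail of the orbit, so we would get $\inf_ia_i(\mu)=0$.

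By Zorn's lemma and compactness, there is a minimal compact set $\Lambda$ with $f(\Lambda)\subset\Lambda$ and $\Lambda\cap Z\ne\emptyset$. Take $\mu\in\Lambda\cap Z$. Minimality gives $\Lambda(\mu)=\Lambda$, so $\mu\in\Lambda(\mu)$.

\step{2}{This point is periodic.}
Let $b=\max(a_1,b_0)$, where $b_0>0$ is so small that $\|Df\|\le1/(4b)$ on $\Delta$. By uniform continuity, there is $\delta>0$ such that, for every $\nu$, the map $f$ is $1/(2b(\nu))$-Lipschitz on the closed $\delta$-ball in $\Delta$ around $\nu$. Since $\mu\in Z$, we have $\prod_{0\le i<j}b(f^i\mu)\ge1$. By induction, $f^j$ is $2^{-j}$-Lipschitz on the closed $\delta$-ball around $\mu$.

Choose $j\ge1$ with $|f^j\mu-\mu|\le\delta/2$. Then $f^j$ is a contraction of that ball into itself. Hence $\Lambda(\mu)$ is a periodic orbit, and it contains $\mu$. Let $k$ be the least period of $\mu$ under $\phi$. Along the equilibrium from $\mu$, the spectral radius of $\Phi_{k,0}$ is less than $1$, because $\|Df^j(\mu)\|\le2^{-j}$. The spectral radius of $\lambda^k\Psi_{0,k}$ is at least $1$, because $\mu\in Z$.

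\step{3}{The perturbation.}
Increase $\lambda$ by an arbitrarily small amount, so that $S=\lambda^k\Psi_{0,k}$ has an eigenvalue outside the unit circle and none on it. With indices taken modulo $k$, define
\begin{gather*}
\tilde A_t=\frac{A_t}{\lambda^2},\qquad
\tilde F_t=\frac{F_t-(\lambda-1)B_{t-1}^{-1}}{\lambda}+\frac{\lambda-1}{\lambda^2}P_tB_t^{-1}A_t,\\
\tilde K_t=\frac{K_t-(\lambda-1)B_{t-1}^{-1}}{\lambda}.
\end{gather*}
Then $I+B_t\tilde K_{t+1}=(I+B_tK_{t+1})/\lambda$ and $I+\tilde K_{t+1}B_t=(I+K_{t+1}B_t)/\lambda$. It follows that
\[
\tilde\Phi_t=\Phi_t/\lambda,\qquad\tilde\Psi_t=\lambda\Psi_t,
\]
and \eqref{eq:twist} shows that $(\tilde K_t)_t$ solves the Riccati recursion for $(\tilde A_t,B_t,\tilde F_t,P_t)_t$. The $k$ points of the orbit are distinct and lie in $\Delta_0$. Apply Lemma \ref{l:pert}(b) with disjoint supports. We obtain a cost $\tilde c$ with $\|\tilde c-c\|\le M_2(\lambda-1)$ that has the same periodic MFE, with the new linearization.

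\step{4}{The cost $\tilde c$ lies in $\mathcal M_\infty$.}
Fix $\mu_0=\mu$, and regard \eqref{eq:sys} as an equation between spaces of bounded sequences. Its residual is $C^1$ in the path. The residual and its derivative are jointly continuous in the path and the cost. By \eqref{eq:dec}, the derivative at the periodic MFE of $\tilde c$ is, up to bounded invertible changes of variables in the domain and the range,
\[
(m,z)\mapsto\big(m_{t+1}-\tilde\Phi_tm_t+\tilde R_tz_{t+1},\ z_t-\tilde\Psi_tz_{t+1}\big)_{t\ge0},\qquad m_0=0 .
\]
Prescribing the second component amounts to solving $z_{jk}-Sz_{(j+1)k}=e_j$ for a bounded sequence $(e_j)_j$. On the spectral subspace of $S$ inside the unit circle, the unique bounded solution is $z_{jk}=\sum_{i\ge0}S^ie_{j+i}$. On the spectral subspace outside it, $z_{(j+1)k}=S^{-1}(z_{jk}-e_j)$ defines a bounded solution for every $z_0$. Given $z$, the first component determines a unique bounded $m$, since $\tilde\Phi_{k,0}$ has spectral radius less than $1$.

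The derivative is therefore onto, and its kernel is nonzero and finite-dimensional. By the implicit function theorem, every cost near $\tilde c$ has a continuum of infinite-horizon MFE from $\mu$. Letting the increase in $\lambda$ tend to zero completes the proof.
\end{proof}

\subsection{Error Bounds Between Finite-Horizon and Infinite-Horizon Equilibria}\label{ss:err}

\begin{proposition}\label{p:err}
Let $c$ be hyperbolic, and let $\theta\in(\lambda_1,1)$. There are $\varepsilon,C>0$ with the following property. If $\sup_t\|c_t-c\|<\varepsilon$, then any two solutions for $(c_t)_t$ on $[0,T]$ that lie in $\Delta\times\V$ and have the same initial measure satisfy
\[
|\mu'_t-\mu_t|+|v'_t-v_t|\le C\theta^{T-t},\qquad0\le t\le T .
\]
\end{proposition}
\begin{proof}
Choose $N$ such that $a=\|\Phi_{N,0}\|$ and $b=\|\Psi_{0,N}\|$ satisfy $b\le\theta^N/4$ and $ab\le1/8$ along every equilibrium. For two paths, put
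\[
m_t=\mu'_t-\mu_t,\qquad z_t=\big(v'_t-U(\mu'_t)\big)-\big(v_t-U(\mu_t)\big).
\]

\step{1}{One block of $N$ periods.}
There is $J\ge1$ such that, for every $\alpha>0$, the following holds for all small $\delta>0$. Suppose that $\sup_t\|c_t-c\|\le\delta$, and that two paths in $\Delta\times\V$ stay within $\delta$ of one equilibrium of $c$ on $[0,N]$. Suppose that the first solves \eqref{eq:sys} for $(c_t)_t$, and the second solves it with errors at most $e$. Then, with $a,b$ evaluated along that equilibrium,
\begin{equation}\label{eq:block}
\begin{gathered}
|m_N|\le(a+\alpha)|m_0|+J(|z_N|+e),\qquad |z_0|\le\alpha|m_0|+(b+\alpha)|z_N|+Je,\\
\max_{0\le t\le N}(|m_t|+|z_t|)\le J(|m_0|+|z_N|+e).
\end{gathered}
\end{equation}
Indeed, by the integral form of the mean value theorem, $m_t$ and $w_t=v'_t-v_t$ solve a linear system of the form \eqref{eq:lin}, with forcing terms of size at most $e$, and $z_t=w_t-\bar K_tm_t$. As $\delta\to0$, the coefficients and the matrices $\bar K_t$ converge uniformly to the coefficients and to $DU$ along the equilibrium. Given $(m_0,z_N)$ and the forcing, the limiting system is uniquely solvable by \eqref{eq:dec}, and its solution operator is bounded uniformly over all equilibria. The solution operators therefore converge uniformly, and \eqref{eq:block} follows from \eqref{eq:sol}.

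\step{2}{An invariant cone.}
Choose $\alpha$ so that $2J\alpha\le1/2$, $\alpha\le\theta^N/4$ and $(a+\alpha)(b+\alpha)\le1/4$ along every equilibrium. Fix the corresponding $\delta$. If $e=0$ and $|m_0|\le2J|z_0|$, then \eqref{eq:block} gives
\begin{equation}\label{eq:cone}
\begin{gathered}
|z_0|\le2(b+\alpha)|z_N|\le\theta^N|z_N|,\\
|m_N|\le\big(4(a+\alpha)(b+\alpha)+1\big)J|z_N|\le2J|z_N| .
\end{gathered}
\end{equation}

\step{3}{Iteration.}
Let $\ell,\delta'$ be given by Lemma \ref{l:comp} for $N$ and $\delta$. A solution for $(c_t)_t$ solves the system for $c$ with errors $O(\varepsilon)$. Take $\varepsilon\le\min(\delta,1)$ so small that these errors are at most $\delta'$. Apply Lemma \ref{l:comp} once more. After increasing $\ell$ and decreasing $\varepsilon$, both solutions satisfy $|v_t-U(\mu_t)|\le\delta'/(4J)$ for $t\le T-\ell$.

Suppose that $t\le T-\ell$ and $|m_t|\le2J|z_t|$. Then $|m_t|\le\delta'$, so on $[t,t+N]$ both solutions stay within $\delta$ of the equilibrium from $\mu_t$. Thus \eqref{eq:cone} applies to this block. Since $m_0=0$, induction gives $|z_t|\le\theta^N|z_{t+N}|$ for every multiple $t$ of $N$ with $t\le T-\ell$. The $z_t$ are uniformly bounded, so $|m_t|+|z_t|\le C\theta^{T-t}$ at these times. The last inequality in \eqref{eq:block} covers the intermediate times, and boundedness covers $t>T-\ell$. As $U$ is Lipschitz, the claim follows.
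\end{proof}

\begin{proof}[Proof of Theorem \ref{t:1}]
Assume (i), and write $r=r(c)$. By Proposition \ref{p:diff}, $c$ is regular and $\lambda_2\le1/(1+\eta)$, with $\eta=r^2/(16M^2M_1)$. Put
\begin{equation}\label{eq:lam}
\lambda=1+\min\{\eta/2,\ r/(2M_2)\}.
\end{equation}
Then $\lambda\lambda_2<1$ and $\operatorname{dist}(c,\mathcal M_\infty)\ge r>M_2(\lambda-1)$. Proposition \ref{p:per} forces $\lambda_1<1/\lambda$. This proves (ii). Moreover, $1/\lambda\le1-\kappa r^2$ for some $\kappa>0$ depending only on $M$.

Assume (ii). Apply Proposition \ref{p:err} to a $T$-horizon MFE and to the restriction of an infinite-horizon MFE to $[0,T]$. The policy $\pi_t$ is a uniformly Lipschitz function of $(\mu_t,v_{t+1})$, so (iii) holds with any $\theta\in(\lambda_1,1)$. This includes the stated value of $\theta$.

Assume (iii). Any two infinite-horizon MFE of $(c_t)_t$ from $\mu_0$ are limits of the same sequence of finite-horizon MFE, so they coincide. This proves (i).
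\end{proof}

\section{Time-Independent Perturbations and Applications}\label{s:gen}

Theorem \ref{t:1} tests uniqueness against time-dependent costs. In Subsection \ref{ss:gen}, we show that time-independent costs suffice if the finite-horizon games are tested as well. Subsection \ref{ss:ex} shows that robustness cannot be omitted. Subsection \ref{ss:app} contains the applications.

\subsection{Uniqueness at All Horizons Generically Implies an Exponential Rate}\label{ss:gen}

Let $\mathcal U\subset\mathcal U_\infty$ be the set of costs that have a unique MFE from every initial measure at every horizon $T\in\{1,2,\dots,\infty\}$. Let $\mathcal M$ be the interior of $\mathcal C\setminus\mathcal U$. It consists of the costs whose multiplicity of equilibria cannot be removed by a small perturbation, and it contains $\mathcal M_\infty$.

\begin{theorem}\label{t:2}
Under Assumption \ref{as}, let $c\in\mathcal U$, and suppose that $r=\min\{1,\operatorname{dist}(c,\mathcal M)\}$ is positive. Then $c$ is hyperbolic and lies in the interior of $\mathcal U$. Statement (iii) of Theorem \ref{t:1} holds with $\theta=1-\kappa r^2$. Consequently:
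\begin{itemize}
\item[(a)] The costs in $\mathcal U$ that admit no estimate of the form \eqref{eq:main} lie in $\partial\mathcal M$, which is nowhere dense.
\item[(b)] The set $\operatorname{int}\mathcal U\cup\mathcal M$ is open and dense in $\mathcal C$, and every cost in $\operatorname{int}\mathcal U$ satisfies \eqref{eq:main}.
\end{itemize}
\end{theorem}

In particular, under Assumption \ref{as}, every sufficient condition for uniqueness at all horizons that is open in $\mathcal C$ is also sufficient for exponential convergence. Strict inequalities between Lipschitz constants, such as those in \cite{ABS,AB}, are open conditions.

An $(n+1)$-horizon MFE is determined by a solution on $[0,n]$ with terminal function $W=h(\cdot,0)$, so it has a chain of length $n$. A time-independent cost cannot perturb two times separately if the flow visits the same measure at both. The next lemma removes this obstacle.

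\begin{lemma}\label{l:sep}
Let $n\ge1$, and let an $(n+1)$-horizon MFE of a cost $c'$ be given. There are costs $c^j\to c'$ with $(n+1)$-horizon MFE that converge to the given one and whose measures $\mu^j_0,\dots,\mu^j_n$ are pairwise distinct.
\end{lemma}
\begin{proof}
See Appendix \ref{a:sep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:2}]
Suppose that a finite-horizon MFE of some cost has $d_0<0$. By the implicit function theorem, it persists with $d_0<0$ for all nearby costs. By Lemma \ref{l:index}(a), that cost lies in $\mathcal M$. Tails of finite-horizon MFE are again finite-horizon MFE. Hence, for costs at distance less than $r$ from $c$, every finite-horizon MFE has all $d_s\ge0$.

Let $\|c'-c\|<r/2$ and $\varepsilon=r/(2M)$. We claim that the chain of every finite-horizon MFE of $c'$ is $\varepsilon$-stable. Suppose first that $\mu_0,\dots,\mu_n$ are distinct. Apply Lemma \ref{l:pert}(b) at $\mu_1,\dots,\mu_n$, with disjoint supports that avoid $\mu_0$. This realizes any perturbation of size less than $\varepsilon$, apart from the irrelevant $A_0$ and $F_0$, by one cost at distance less than $r$ from $c$. The claim follows in this case. The general case follows from Lemma \ref{l:sep}, since $\varepsilon$-stability passes to limits. By Lemma \ref{l:index}, every such $c'$ has a unique MFE from each initial measure at each finite horizon.

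Let $U_T(\mu)$ be the value $v_0$ of the $T$-horizon MFE of $c$ from $\mu$. By Lemma \ref{l:comp}, $U_T\to U$ uniformly. For $T\ge3$, Lemma \ref{l:key} and the implicit function theorem show that $U_T$ is $C^1$, and that $DU_T(\mu)$ is the matrix $K_0$ of the corresponding chain.

Now let $T_j\to\infty$ and $\mu^j\to\mu$. The corresponding MFE converge to the equilibrium from $\mu$. By \eqref{eq:dom}, every subsequence of their Riccati solutions has a further subsequence that converges to a dominated sequence along this equilibrium, with the same constants. Lemma \ref{l:uni} gives a continuous function $K$ with $DU_{T_j}(\mu^j)\to K(\mu)$. Hence $DU_T\to K$ uniformly, and $U$ is $C^1$ with $DU=K$. Thus $c$ is regular and $\lambda_2\le1/(1+\eta)$.

Since $\operatorname{dist}(c,\mathcal M_\infty)\ge r$, Proposition \ref{p:per} with the choice \eqref{eq:lam} gives $\lambda_1<1-\kappa r^2$. So $c$ is hyperbolic, and Proposition \ref{p:err} gives the rate. By Theorem \ref{t:1}, all nearby costs lie in $\mathcal U_\infty$. Together with the finite-horizon uniqueness proved above, this shows that $c\in\operatorname{int}\mathcal U$.

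Statement (a) follows because $\mathcal U\cap\overline{\mathcal M}\subset\partial\mathcal M$, and the boundary of an open set is nowhere dense. For (b), a nonempty open set that misses $\mathcal M$ contains a point of $\mathcal U\setminus\overline{\mathcal M}$, and we have shown that $\mathcal U\setminus\overline{\mathcal M}=\operatorname{int}\mathcal U$.
\end{proof}

\subsection{An Exceptional Game}\label{ss:ex}

\begin{proposition}\label{p:ex}
For every $\beta\in(0,1)$, there is a game satisfying Assumption \ref{as}, with $c\in\mathcal U$, for which $\sqrt T\,|\mu_1^T-\mu_1|$ has a positive limit.
\end{proposition}
\begin{proof}
Let $\X=\Ac=\{-1,1\}$, and let $\Omega$ be the entropy with $\rho=1$. Write $\bar\mu=\mu(1)-\mu(-1)$ and $v(x)=x\bar v$. Take
\[
p(y|x,a,\mu)=\frac12+\frac y2\Big(\frac{x-\bar\mu}8+\frac a2\Big),\qquad c(x,a,\mu)=xf(\bar\mu).
\]
Assumption \ref{as} holds. With $\psi(s)=-\frac12\tanh(\beta s/2)$, the system \eqref{eq:sys} reads
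\[
\bar\mu_{t+1}=\psi(\bar v_{t+1}),\qquad\bar v_t=f(\bar\mu_t)+\tfrac\beta8\bar v_{t+1}.
\]
Choose a smooth increasing diffeomorphism $S$ of $\mathbb R$ such that $S(s)=\beta s/8$ for large $|s|$, $S(s)=s-(s-1)^3$ near $1$, and $1$ is its only fixed point. Define $f(\psi(s))=s-\frac\beta8S^{-1}(s)$, and set $f=0$ outside $(-\frac12,\frac12)$. Then $f$ is smooth, and for $t\ge1$ the system reduces to $\bar v_t=S(\bar v_{t+1})$.

The $T$-horizon MFE is therefore unique, with $\bar v_1=S^{T-1}(0)$. The only bounded forward orbit of $S^{-1}$ is the constant $1$, so the infinite-horizon MFE is unique as well. Finally, $y_n=1-S^n(0)$ decreases to zero and eventually satisfies $y_{n+1}=y_n-y_n^3$. Thus $y_{n+1}^{-2}-y_n^{-2}\to2$ and $y_n\sim(2n)^{-1/2}$. Since $\psi'(1)\ne0$, the claim follows.
\end{proof}

If one instead chooses $S'(1)<1$, then $\Phi_t=0$ and $\Psi_t=S'(1)$, so the cost is hyperbolic. Making $S'$ small elsewhere gives hyperbolic costs with arbitrarily large Lipschitz constants in $\mu$.

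\subsection{Applications to Stationary Equilibria and Learning}\label{ss:app}

In \cite[Section 4]{ABS}, a stationary MFE is reached by letting first $T$ and then $t$ tend to infinity. For hyperbolic costs, the two limits can be taken together.

\begin{corollary}\label{c:stat}
Under Assumption \ref{as}, let $c$ be hyperbolic, and let $(\pi^*,\mu^*)$ be a stationary MFE.
\begin{itemize}
\item[(a)] The finite-horizon MFE from $\mu_0$ satisfy $(\pi^T_t,\mu^T_t)\to(\pi^*,\mu^*)$ as $\min(t,T-t)\to\infty$ if and only if $\phi^t(\mu_0)\to\mu^*$.
\item[(b)] Suppose that, for each cost in a neighborhood of $c$, the infinite-horizon flows converge to a single stationary measure, uniformly in $\mu_0$. Then there are $C>0$ and $\theta<1$ such that every finite-horizon MFE of $c$ satisfies
\[
|\mu^T_t-\mu^*|+|\pi^T_t-\pi^*|\le C(\theta^t+\theta^{T-t}),\qquad0\le t<T.
\]
\end{itemize}
\end{corollary}
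\begin{proof}
Part (a) follows from \eqref{eq:main}, since $\pi_t$ is a Lipschitz function of $\mu_t$.

For (b), suppose that $D\phi(\mu^*)$ has spectral radius at least $1$. Use Lemma \ref{l:pert}(b) to perform \eqref{eq:gauge} at the stationary MFE, with $K_t=DU(\mu^*)$ and a small $\eta>0$. The new cost is hyperbolic and has the same stationary MFE. The constant sequence $DU(\mu^*)$ is still dominated, because $(1+\eta)\lambda_2<1$. By Lemma \ref{l:uni}, it is the derivative of the new master field at $\mu^*$. The new equilibrium map thus has derivative $(1+\eta)D\phi(\mu^*)$ at its fixed point $\mu^*$. Its spectral radius exceeds $1$, so $\mu^*$ is not Lyapunov stable. But uniform convergence of the iterates of a continuous map to a fixed point implies Lyapunov stability, a contradiction.

Hence $D\phi(\mu^*)$ has spectral radius less than $1$. The uniform convergence of $\phi^t$ is then exponential, and \eqref{eq:main} completes the proof.
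\end{proof}

Our last result concerns a model that has been estimated from data and solved on a finite horizon. The estimated game need not be smooth or have unique equilibria. Let $\pi^\infty(\mu)$ be the initial policy of the true equilibrium from $\mu$.

\begin{corollary}\label{c:learn}
Under Assumption \ref{as}, let $c$ be hyperbolic. There are $\delta_0,C>0$ and $\theta<1$ with the following property. Let a continuous cost $\hat c$ and a continuous kernel $\hat p$ be within uniform distance $\delta\le\delta_0$ of $c$ and $p$. Then every $T$-horizon MFE of the game $(\hat c,\hat p)$ satisfies
\[
|\hat\pi_t-\pi^\infty(\hat\mu_t)|\le C(\delta+\theta^{T-t}),\qquad0\le t<T.
\]
\end{corollary}
\begin{proof}
The path $(\hat\mu_t,\hat v_t)_t$ lies in $\Delta\times\V$ and solves the true system with errors $e=O(\delta)$. Use the constants from the proof of Proposition \ref{p:err}. If $\delta_0$ is small and $t\le T-\ell$, Lemma \ref{l:comp} allows us to apply \eqref{eq:block} on $[t,t+N]$ to this path and the equilibrium from $\hat\mu_t$. Here $m_t=0$ and $z_s=\hat v_s-U(\hat\mu_s)$. We obtain $|z_t|\le\theta^N|z_{t+N}|+Je$, and hence $|z_t|\le C(\delta+\theta^{T-t})$. The last inequality in \eqref{eq:block} gives a bound of the same form for $|\hat v_{t+1}-U(\phi(\hat\mu_t))|$, and therefore for the policies. For $t>T-\ell$, the claim follows by increasing $C$.
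\end{proof}

\section{Conclusion}
For smooth regularized finite MFGs satisfying Assumption \ref{as}, we have shown that uniqueness and exponential approximation by finite horizons are the same property, once both are required to survive small time-dependent changes of the cost. For time-independent costs, uniqueness at all horizons gives the exponential rate outside a nowhere dense set. We have not proved that infinite-horizon uniqueness under time-independent perturbations alone is sufficient. The difficulty is that a recurrent flow can return to the support of a perturbation infinitely often. We also leave open whether the power $r^2$ in the rate is optimal, and whether the results extend to Lipschitz data or infinite state spaces.

\appendix

\section{Proof of Lemma \ref{l:pert}}\label{a:pert}

(a) For $(\mu,v)\in\Delta\times\V$, the vectors $q_x$ and their first derivatives are bounded in terms of $\|c\|$ and the fixed data. This bounds $A,B,F,P$. Differentiating $g$ gives
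\[
B=-\beta\sum_x\mu(x)\,p_x^\top\nabla^2\sigma(q_x)\,p_x ,
\]
which is symmetric positive semidefinite. Suppose that $\mu$ is interior and $\langle w,Bw\rangle=0$ for some $w\in E$. By Assumption \ref{as}(c), every vector $p_xw$ is constant. By Assumption \ref{as}(b), $w=0$. The bound on $B^{-1}$ follows by compactness of $\Delta_0$ and boundedness of the $q_x$.

(b) The maps $g$ and $h$ depend on the cost only through the vectors $q_x$. Let $e,w\in E$, and consider a change of the cost in the direction
\begin{equation}\label{eq:dir}
\xi(x,a)=e(x)+\beta\,(p_xw)(a).
\end{equation}
The first term is a state cost, and the second acts on $q_x$ as a change of $v$ by $w$. The derivative of $(g,h)$ in this direction is therefore $(-Bw,\ e+Pw)$. For $m\in E$, let $\Gamma m$ be the vector \eqref{eq:dir} with
\[
w=-B^{-1}\hat Am,\qquad e=\hat Fm-Pw .
\]
Choose a smooth function $\chi:E\to[0,1]$ that equals $1$ near $0$ and is supported in the unit ball. For $0<\varrho\le1$, put
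\begin{equation}\label{eq:bump}
\gamma(\nu)=\chi\big((\nu-\mu)/\varrho\big)\,\Gamma(\nu-\mu).
\end{equation}
Then $\gamma(\mu)=0$, $D\gamma(\mu)=\Gamma$, and $\|\gamma\|\le(1+\sup|\nabla\chi|)\|\Gamma\|$, whatever the value of $\varrho$. The chain rule gives the stated changes in $A$ and $F$. The quantities $g,h,B,P$ at $(\mu,v)$ involve only the value of the cost at $\mu$, so they do not change. Enlarging $M$ gives the bound on $\|\gamma\|$. If $\hat A=0$, then $w=0$ and $\gamma$ is a state cost. \qed

\section{Proof of Lemma \ref{l:sep}}\label{a:sep}

Around each distinct point $\mu$ in the list $\mu_0,\dots,\mu_n$, add a cost of the form \eqref{eq:bump}, with disjoint supports and
\[
(\Gamma m)(x,a)=\tau\,m(x)-\tau'\beta\,(p_x(\mu)m)(a).
\]
The added cost tends to zero in $\mathcal C$ as $(\tau,\tau')\to0$, and the given path remains an MFE. By \eqref{eq:dir}, its coefficients become
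\[
A_t+\tau'B_t\qquad\text{and}\qquad F_t+\tau I-\tau'P_t .
\]
This holds at every time, including times at which the measures coincide.

Fix $\tau'$ and let $\tau\to\infty$. Backward induction with \eqref{eq:twist} gives $K_t=\tau I+O(1)$ for $1\le t\le n$, and $\Phi_t=O(1/\tau)$ for $1\le t<n$. Since $B_0$ is symmetric positive semidefinite, $\|(I+\tau B_0)^{-1}B_0\|\le1/\tau$. So $I+B_0K_1$ is also invertible for large $\tau$. The entries in \eqref{eq:ric} are rational functions of $\tau$. The recursion is therefore well defined for all but finitely many $\tau$. For each such $\tau$, the implicit function theorem continues the MFE as a $C^1$ function of its initial measure.

First take $\tau'=0$ and an arbitrarily small such $\tau$, and move $\mu_0$ slightly into the interior of $\Delta$. This reduces the lemma to the case where $\mu_0$ is interior.

In that case $B_0$ is invertible, and $\Phi_0=O(1/\tau)$ as well. Choose an arbitrarily small $\tau'$ for which all the matrices $A_t+\tau'B_t$, $0\le t<n$, are invertible. Fix $m\in E\setminus\{0\}$. For large $\tau$, the vectors $\Phi_{t,0}m$, $0\le t\le n$, are nonzero and have strictly decreasing norms. They are rational in $\tau$, so they are pairwise distinct for all but finitely many $\tau$. Choose an arbitrarily small $\tau$ outside both finite exceptional sets. The continued MFE from $\mu_0+sm$ has measures
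\[
\mu_t+s\,\Phi_{t,0}m+o(s),\qquad0\le t\le n,
\]
and these are pairwise distinct for all small $s\ne0$. \qed

\end{document}
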